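# Gradient Descent Reaches the Expressive Limits of Diagonal SSMs for State-Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

At finite precision, a $k$-layer input-Dependent Complex-valued Diagonal (DCD) state-space model can track exactly the finite groups of derived length at most $k$. In experiments, however, these models learn Abelian groups and fail on groups as small as $S_3$. We prove that a gradient method reaches the whole expressive range. For every solvable group $G$, layerwise stochastic gradient descent from random initialization, on sequences of length two, learns a tracker of optimal depth in polynomial time. The procedure includes a pruning step and is told nothing about the subgroups or representations of $G$. We also prove a learnability gap. The loss of a first-layer coordinate has local minima of positive loss exactly when $G$ is non-Abelian. The initialization decides whether a coordinate is trapped, and no length curriculum frees it. As a result, our procedure needs width $\widetilde\Theta(\sqrt{|G|})$ in the worst case, even among groups expressible at width one. A single quadratic penalty removes these local minima and lowers the width to $O(\log|G|)$.

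## 1 Introduction

An expressivity theorem says that suitable weights exist. Its practical value depends on whether training can find them. For efficient sequence models, much more is known about existence than about training.

State-tracking shows the difference clearly. The model reads elements of a finite group $G$ and must output their running product. Shakerinava et al. (2026) showed that $k$ DCD layers can do this at finite precision iff $G$ has a subnormal series of length $k$ with Abelian factors. Their trained State-Space Models (SSMs) learned Abelian groups with up to 60 elements, but not $S_3$ or $A_4$, although two layers suffice for both. They asked what the loss landscape looks like, and whether some training method reliably finds the solutions that their theorem provides.

In this work, we answer both questions for layerwise training. Our main result, Theorem 2, holds for every finite group: **after $k$ layers have been trained by stochastic gradient descent (SGD), the model tracks $G/G^{(k)}$**, where $G^{(k)}$ is the $k$th derived subgroup. This is the largest quotient that $k$ layers can express. The number of steps grows only logarithmically with the test length. In the noiseless limit, the learned model is correct at every length.

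We also identify an obstacle that separates Abelian from non-Abelian groups. The irreducible representations compete for each state coordinate, and the winner is fixed at initialization. A diagonal recurrence can carry only a one-dimensional winner. We show that such a winner appears with probability $\widetilde\Omega(|G|^{-1/2})$, and that this exponent is attained by dihedral groups.

Finally, we show how to remove the obstacle. A diagonal layer is blind to certain swaps of adjacent tokens. Penalizing label embeddings that distinguish these swaps eliminates the bad local minima. The required width then drops to the rank of the derived factors, plus a small additive term.

## 2 Background

### 2.1 SSMs

A DCD layer multiplies each coordinate of its state by an input-dependent complex gate and adds an input term. We use the input term only for the first token, which is marked as such.

> **Definition 1 (Layer).** A layer of width $w$ receives a token $x_t\in G$ and a symbol $q_t\in Q$ computed from the current states of the layers below it. In the first layer, $|Q|=1$. Coordinate $j$ has an *embedding* $a_j:G\to\mathbb C$ and a *gate table* $\lambda_j:Q\times G\to\mathbb C$. Its state is
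> $$h_{1,j}=a_j(x_1),\qquad h_{t,j}=\lambda_j(q_t,x_t)\,h_{t-1,j}.$$

All tables carry the averaged inner product $\langle f,f'\rangle=\mathbb E\,\overline f f'$, and gradients refer to it. Embeddings lie on the sphere $S=\{a:\mathbb Ea=0,\ \|a\|=1\}$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We write $\operatorname{ph}z=z/|z|$.

### 2.2 Groups, Representations, and State-Tracking

Let $n=|G|\ge2$. The target at time $t$ is $y_t=x_1\cdots x_t$. Training tokens are independent and uniform.

The commutator subgroup of $H$ is $H'$. The *derived series* is given by $G^{(0)}=G$ and $G^{(i+1)}=(G^{(i)})'$. The group is *solvable* if $G^{(k)}=\{e\}$ for some $k$, and the least such $k$ is its *derived length*. This is also the length of its shortest subnormal series with Abelian factors. Let $r(G)\le\log_2n$ be the least $r$ such that every factor $G^{(i)}/G^{(i+1)}$ can be generated by $r$ elements.

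An irreducible unitary representation $\sigma$ of $H$ has a degree $d_\sigma$, and $\sum_\sigma d_\sigma^2=|H|$. Those of degree one are the *linear characters*. They form a group isomorphic to $H/H'$, and the kernels of any generating set of this group intersect in $H'$. All degrees equal one iff $H$ is Abelian. See Serre (1977).

### 2.3 Training

The output embedding is tied to the input embedding. On a sequence of length two, the logit of $g\in G$ is
$$z(g)=2\beta\,\mathrm{Re}\sum_j\overline{a_j(g)}\,h_{2,j},$$
where $\beta$ is a small scale. The objective is cross-entropy (CE) with weight decay and an optional penalty:
$$J=\frac{\mathbb E\,\mathrm{CE}(z,y_2)-\log n}{\beta}+\sum_j\big(\|\lambda_j\|^2+\mu\,\Omega(a_j)\big),\qquad\mu\in\{0,1\}.$$
The *swap penalty* is
$$\Omega(a)=\mathbb E\big[\,|a(x_1x_2x_3)-a(x_1x_3x_2)|^2\ \big|\ q_1=q_2=q_3\big].$$
It compares the labels of two sequences of length three that drive the layer to the same state.

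As $\beta\to0$, the objective tends to $\sum_j\big(L(a_j,\lambda_j)+\mu\Omega(a_j)\big)-w$, where
$$L(a,\lambda)=1-2\,\mathrm{Re}\,\mathbb E\big[\overline{a(y_2)}\,h_2\big]+\|\lambda\|^2.$$
We take this limit as the definition of $J$ at $\beta=0$. In the first layer, $L$ is the squared error $\mathbb E|h_2-a(y_2)|^2$.

> **Definition 2 (Layerwise training).** Each layer is trained on top of the frozen earlier ones.
>
> 1. **Initialize.** Draw the embeddings independently and uniformly from $S$. Start the gates near zero.
> 2. **Descend.** Take $N$ steps of SGD on $J$, with batch size $B$ and learning rate $\eta/2$, where $0<\eta\le1/2$. After each step, recenter and rescale each embedding onto $S$.
> 3. **Prune.** Keep coordinate $j$ iff $L(a_j,\lambda_j)\le\varepsilon^8$ and $\min_g|a_j(g)|\ge\varepsilon$. Here $L$ is evaluated on all $n^2$ sequences of length two.
> 4. **Freeze.** Replace every kept table entry by its phase, so that all gates have modulus one.
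> 5. **Quantize.** The *codeword* of $g$ is the joint state of all frozen layers after the single token $g$. Link codewords at sup-distance at most $2/n$. The stack outputs the connected component of the codeword nearest to its current state.

The procedure treats group elements as opaque symbols and uses only labelled sequences.

## 3 Related Work

Merrill et al. (2024), Sarrof et al. (2024) and Grazzi et al. (2025) established limits on state-tracking in SSMs. Shakerinava et al. (2026) gave the depth characterization quoted above. We use their theorem only to say that our depth is optimal.

Several studies report the same training failure. Heo et al. (2026) find that a unit-modulus diagonal SSM does not learn generalizing solutions for non-Abelian groups. Zhang and Li (2026) observe Mamba-2 models stalling at $G/G'$. Shikder et al. (2026) find that three complex diagonal layers do not learn the rotation group of the cube, which they can express. They also bound the tracking horizon in terms of the gate error, as we do in Lemma 5.

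Training dynamics on groups have mainly been analyzed for shallow feedforward networks. Irreducible representations appear there as margin maximizers (Morwani et al., 2024), as local maxima of an energy (Tian, 2025), and as successively acquired features (Marchetti et al., 2026). The last work also constructs recurrent solutions, and leaves open whether gradient descent finds them.

The closest analysis is that of He et al. (2026), who study two-layer quadratic networks with weights on a sphere and small logits. We work in the same regime. They prove that each neuron converges to a rank-one component of one irreducible representation, and the first part of Lemma 1 is the analogous landscape statement for our model. For Abelian groups, they also identify the winner, its distribution and the convergence rate. We need such information for non-Abelian groups and at every depth, because most winners can be useless in a diagonal recurrence.

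Huang et al. (2025) prove that transformers learn state-tracking when they write out a chain of thought. To our knowledge, no earlier result shows that a gradient method learns non-Abelian state-tracking in a diagonal SSM. The idea of training a pool of recurrent units, freezing the good ones and building on them comes from recurrent cascade-correlation (Fahlman, 1991).

## 4 Theoretical Results

We first describe one coordinate in a form that applies to every layer. Suppose the lower layers output the coset $q_t=Hy_t$, where $H$ is a subgroup of index $m$. For the first layer, $H=G$.

**Gates as operators.** Let $H$ act on $\mathbb C^G$ by $(\pi(u)a)(y)=a(u^{-1}y)$. Let $\mathcal A$ be the algebra of operators that commute with $\pi$. A gate table defines the operator
$$(Ka)(y')=\mathbb E_y\,\lambda(Hy',y^{-1}y')\,a(y).$$
The functions of $(Hy',y^{-1}y')$ are exactly the kernels invariant under $(y',y)\mapsto(uy',uy)$. Hence $\lambda\mapsto K$ is a bijection onto $\mathcal A$, and $\|K\|_F=\|\lambda\|$. The targets $y_1,y_2,\dots$ are independent and uniform, so
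$$\mathbb E\big[\overline{a(y_{t+1})}\,h_{t+1}\big]=\langle a,K^ta\rangle.$$
The orthogonal projection of $aa^*$ onto $\mathcal A$ is $\rho(a)=\mathbb E_u\,\pi(u)aa^*\pi(u)^{-1}$. Therefore
$$L=1-\|\rho(a)\|_F^2+\|K-\rho(a)\|_F^2.\tag{1}$$

**Modes.** The mean-zero functions split into isotypic components $V_\sigma\cong\mathbb C^{d_\sigma}\otimes\mathbb C^{md_\sigma}$, with $H$ acting on the first factor. The one exception is the trivial component, which has dimension $m-1$.

A singular value decomposition in each component writes $a=\sum_is_i\,v_i\otimes v_i'$. We call the summands *modes*. Mode $i$ has the *degree* $d_i$ of its representation and the *score* $p_i=s_i^2/d_i$. It is *linear* if $d_i=1$. A mode of largest score is the *leader*. By Schur's lemma,
$$\rho(a)=\sum_ip_i\Pi_i,\qquad\Pi_i=I\otimes v_i'v_i'^*,\qquad\operatorname{rank}\Pi_i=d_i,\qquad\sum_id_ip_i=1.\tag{2}$$

By (1) and (2), $L=0$ iff $a\in V_\psi$ for a linear character $\psi$ and $K=aa^*$. We call such a coordinate *exact*. Its gate is $\lambda(Hyx,x)=a(yx)\overline{a(y)}$. If $a$ has no zero, it follows that $\operatorname{ph}h_t=\operatorname{ph}a(y_t)$ at every length.

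**The penalty.** Given $q_1=q_2=q_3$, the two labels in $\Omega$ are $uu'x_1$ and $u'ux_1$, with $u,u'$ independent and uniform in $H$. The classical identity $\mathbb E\,\sigma(uu'u^{-1}u'^{-1})=d_\sigma^{-2}I$ gives
$$\Omega(a)=2\langle a,Ra\rangle,\qquad R=(1-d_\sigma^{-2})I\ \text{ on }V_\sigma.$$

**The update.** Let $P$ subtract the mean. A gradient step on $L+\mu\Omega$, with errors $e_a$ (of mean zero) and $e_K$, is
$$\tilde a=P\big(a+\eta(K+K^*-2\mu R)a\big)+e_a,\qquad a^+=\frac{\tilde a}{\|\tilde a\|},\qquad K^+=(1-\eta)K+\eta\rho(a)+e_K.\tag{3}$$

### 4.1 Single-Layer DCD SSM

Longer training sequences might be expected to help, so in this subsection we allow them. For a finitely supported probability vector $(\omega_t)_{t\ge1}$, let
$$L_\omega=\sum_t\omega_t\big(1-2\,\mathrm{Re}\langle a,K^ta\rangle+\|K\|_F^{2t}\big).$$
In the first layer, this equals $\sum_t\omega_t\,\mathbb E|h_{t+1}-a(y_{t+1})|^2$.

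A *curriculum* chooses at each step, possibly adaptively, weights $\omega$ and a positive $\eta\le1/\sum_t\omega_tt^2$. It then takes an exact gradient step on $L_\omega$ with learning rate $\eta/2$ and projects the embedding onto $S$.

Let $P_{\rm lin}(G)$ be the probability that a uniformly random first-layer embedding has a linear leader.

> **Theorem 1 (The learnability gap).** Consider one coordinate of the first layer, with no penalty.
>
> (a) All local minima of $L$ are exact iff $G$ is Abelian. If $G$ is non-Abelian, every $L_\omega$ has a local minimum of loss at least $1/2$.
>
> (b) Start from a uniformly random embedding and zero gates. If the leader is linear, gradient descent on $L$ almost surely converges to an exact coordinate. Otherwise, under every curriculum and at every step of training,
> $$\mathbb E|h_{t+1}-a(y_{t+1})|^2\ge1-2^{-t}\quad\text{for all }t\ge1.$$
>
> (c) $P_{\rm lin}(G)=1$ iff $G$ is Abelian. If $G\ne G'$, then $P_{\rm lin}(G)\ge c/(\sqrt n\log^2n)$ for an absolute constant $c>0$. If $G$ is dihedral of order $n\equiv2\pmod 4$, then $P_{\rm lin}(G)\le2/\sqrt n$.

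The constant state $0$ has error $1$. The advantage of a trapped coordinate over it thus vanishes exponentially with length.

The theorem rests on four lemmas, which we state for arbitrary $H$. The first describes the landscape.

> **Lemma 1.** The local minima of $L$ on $S\times\mathcal A$ are exactly the pairs $(a,\rho(a))$ in which $a$ is a single mode. A mode of degree $d$ has loss $1-1/d$. If $H\ne H'$, every local minimum of $L+\Omega$ is exact.

See Appendix A.1 for the proof. The next lemma reduces backpropagation through time to a scalar system in which the leader is never overtaken.

> **Lemma 2.** Start from $K=0$ and follow any curriculum. The modes of $a$ keep their directions, and $K=\sum_i\kappa_i\Pi_i$ with $\kappa_i\ge0$. Writing $\phi(s)=\sum_t\omega_ts^t$, each step is
> $$p_i^+\propto p_i\big(1+2\eta\phi(\kappa_i)\big)^2,\qquad\kappa_i^+=\big(1-\eta\phi'(\|K\|_F^2)\big)\kappa_i+\eta\phi'(\kappa_i)\,p_i.$$
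> If mode $1$ leads initially, then $p_1\ge p_i$ and $\kappa_1\ge\kappa_i$ at all steps. Moreover, for all $t\ge1$,
> $$1-2\langle a,K^ta\rangle+\|K\|_F^{2t}\ge1-d_1^{-t}.$$

See Appendix A.2. We next show that a linear leader wins quickly, even with inexact gradients. The *rivals* of a linear mode are all the other modes if $\mu=0$, and only the other linear modes if $\mu=1$.

> **Lemma 3.** Let $\gamma,\nu,\zeta\in(0,1/2]$ and $\alpha=\eta^2\gamma\nu$. Suppose $a_0$ has a linear mode $\sqrt p\,\hat a$ of score $p\ge\nu$, all of whose rivals have score at most $(1-\gamma)^2p$. Run (3) for $N$ steps, with $\|K_0\|_F$ and every $\|e_a\|$ and $\|e_K\|_F$ at most $\xi$. There is an absolute constant $C$ such that, if
> $$N\ge C\alpha^{-1}\log\frac1{\alpha\zeta}\qquad\text{and}\qquad\xi\le(\alpha\zeta/N)^C,$$
> then $\|a_N-e^{i\varphi}\hat a\|+\|K_N-\hat a\hat a^*\|_F\le\zeta$ for some real $\varphi$. If $\xi=0$, the iterates converge to $(\hat a,\hat a\hat a^*)$.

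See Appendix A.3. It remains to find how often a random embedding meets these conditions.

> **Lemma 4.** Let $a$ be uniform on $S$.
>
> (a) If $H\ne H'$, the leader is linear with probability at least $c/(\sqrt n\log^2n)$.
>
> (b) For $\chi\in(0,1)$, put $\nu=\chi^2/(9n^3)$ and $\gamma=\chi/(12n^{3/2})$. Both of the following hold with probability at least $1-\chi$. Every linear mode has all entries of modulus at least $\sqrt\nu$. Any linear mode that outscores its rivals does so by a factor of at least $(1-\gamma)^{-2}$.

See Appendix A.4. Theorem 1 is deduced in Appendix A.5.

### 4.2 Multi-Layer DCD SSM

We now state the main result.

> **Theorem 2 (Every solvable group is learned at optimal depth).** There are absolute constants $C_0,\dots,C_3$ with the following property. Let $G$ be any group of order $n$, and let $k\ge1$, $T\ge2$ and $\delta\in(0,1/2]$. Suppose that either
>
> (i) $\mu=0$ and $w\ge C_0\sqrt n\,\log^3(kn/\delta)$, or
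>
> (ii) $\mu=1$ and $w\ge r(G)+\log_2(8k/\delta)$.
>
> Put $M=nkw/(\eta\delta)$, $\varepsilon=M^{-C_1}/T$ and $N=\lceil M^{C_2}\log T\rceil$. Let $\beta$, $1/B$ and the initial gate norms be at most $(MT)^{-C_3}$. Train $k$ layers as in Definition 2.
>
> Then, with probability at least $1-\delta$, the model outputs $G^{(k)}y_t$ on **every** input of length $t\le T$. In particular, it outputs $y_t$ if $G$ has derived length at most $k$.
>
> With $\beta=0$, exact gradients and zero initial gates, the same probability bound holds for a stronger conclusion: the kept parameters converge as $N\to\infty$, and the limiting model is correct at all lengths.

The limiting model has finitely many reachable states. By the theorem of Shakerinava et al. (2026), no finite-precision DCD SSM of the same depth tracks a larger quotient.

The exponent in (i) cannot be lowered. Consider the dihedral groups of Theorem 1(c), with $\beta=0$, exact gradients and zero initial gates. If a layer keeps no coordinate, the next layer is again a first layer. So, with probability at least $1-2kw/\sqrt n$, no layer keeps anything. Yet two layers of width one express these groups, and by (ii) the penalty learns them at constant width.

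The last ingredient of the proof says that passing the pruning test certifies a coordinate. Say that a frozen stack *resolves* $H$ if there is a map $\hat c$ from $G$ to its state space with two properties:

- The map is constant on right cosets of $H$, and places distinct cosets at sup-distance at least $4/n$.
- After $t\le T$ tokens, the state is within $t\varepsilon$ of $\hat c(y_t)$.

The empty stack resolves $G$.

> **Lemma 5.** Let $\varepsilon\le1/(100nT)$. A stack that resolves $H$ outputs $Hy_t$ for $t\le T$. Every coordinate $j$ kept in the next layer has, before freezing, a linear leader, with some character $\psi_j$. The extended stack resolves $H\cap\bigcap_j\ker\psi_j$.

Lemma 5 is proved in Appendix A.6, and Theorem 2 in Appendix A.7.

### 4.3 Block-Diagonal Gates

The traps of Theorem 1 are harmful because the gates are scalars. With larger blocks, the same limit points yield trackers.

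> **Proposition 1.** In the first layer, let $a$ take values in $\mathbb C^b$ and let $\lambda(x)$ be a $b\times b$ matrix. From a uniformly random embedding and zero gates, gradient descent on $L$ almost surely converges to a single mode. Each nontrivial irreducible $\sigma$ occurs with positive probability. If $d_\sigma\le b$, the gates $\lambda(x)\lambda(e)^\dagger$ almost surely track $G/\ker\sigma$ at all lengths, where $\dagger$ is the pseudoinverse.

See Appendix A.8. In particular, a sufficiently wide layer of $3\times3$ blocks contains, with high probability, a block that learns the non-solvable group $A_5$.

## 5 Learning a Diagonal SSM for $S_3$

Write the elements of $S_3$ as $r^js^l$, where $r$ is a rotation and $s$ is a swap.

### 5.1 The First Layer

Two representations compete for each coordinate. The sign character gives the exact solution $a=\lambda=\mathrm{sgn}$. The two-dimensional representation gives local minima of loss $1/2$, such as
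$$a(r^j)=\sqrt2\,e^{2\pi ij/3},\qquad\lambda(r^j)=e^{2\pi ij/3},\qquad a=\lambda=0\ \text{ on swaps}.$$
This coordinate counts rotations correctly until it sees a swap, and then stays at zero.

We can compute how often the sign wins. Up to a common scale, its score is a standard exponential variable. The competing score is half the larger eigenvalue of a $2\times2$ complex Wishart matrix, whose eigenvalue density is proportional to $(x-y)^2e^{-x-y}$. The smaller eigenvalue is therefore exponential with rate $2$, and the gap is an independent $\mathrm{Gamma}(3)$ variable. Hence
$$P_{\rm lin}(S_3)=\mathbb E\,e^{-\max(x,y)/2}=\frac45\Big(\frac23\Big)^3=\frac{32}{135}.$$
About 76% of the coordinates are trapped, whatever the curriculum. For the cyclic group of order 60, none are.

### 5.2 The Second Layer

Once the sign is tracked, $H=\langle r\rangle$ is Abelian and there are no traps. A coordinate won by a nontrivial character converges to $a(r^js^l)=c_l\,e^{\pm2\pi ij/3}$. Right multiplication by $r$ changes $j$ by $(-1)^l$. The learned gate for $r$ therefore turns by $2\pi/3$ in a direction set by the first layer. Training recovers the mechanism that Shakerinava et al. (2026) built by hand.

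## 6 Discussion

Our guarantees concern a specific procedure. It trains one layer at a time, with tabular gates, tied embeddings, small logits and uniform tokens, and it quantizes the signal between layers. We prove nothing about end-to-end training with AdamW, and we report no experiments. The traps of Theorem 1 fall along the Abelian/non-Abelian divide seen in published experiments, but we have not shown that they cause those failures.

The width lower bound is also a statement about gradient training. A symbolic algorithm could read the multiplication table and compute the derived series directly. Theorem 2 shows that this series emerges from a prediction loss, with no such computation.

The analysis suggests concrete tests. Discarding or restarting first-layer coordinates that fail to track should help more than lengthening the training sequences, and the swap penalty should make restarts unnecessary. Extending the proofs to simultaneous training of all layers, and to tokens drawn from a generating set, remains open.

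## 7 Conclusion

Every group that a DCD SSM can track at finite precision can be learned by layerwise gradient descent, at the same depth and in polynomial time. Non-Abelian groups are harder because their higher-dimensional representations create local minima. Overcoming these by width alone takes $\widetilde\Theta(\sqrt{|G|})$ coordinates in the worst case. With the swap penalty, $O(\log|G|)$ suffice.

## A Proofs

### A.1 Proof of Lemma 1

By (1), $(a,K)$ is a local minimum of $L+\mu\Omega$ iff $K=\rho(a)$ and $a$ is a local maximum of $F=\|\rho(a)\|_F^2-\mu\Omega(a)$. In terms of the masses $m_i=d_ip_i$, which sum to one,
$$F=\sum_i\frac{m_i^2}{d_i}-2\mu\sum_im_i(1-d_i^{-2}).$$
This is strictly convex in the masses. If two modes are present, shifting a little mass between them in one of the two directions increases $F$. So a local maximum is a single mode, say of degree $d$ in $V_\sigma$.

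Let $\mu=0$. Near such a mode, the leader still lies in $V_\sigma$, so its score is at most $1/d$. Thus $F=\sum_id_ip_i^2\le\max_ip_i\le1/d$, with equality at the mode. Every single mode is therefore a local maximum.

Let $\mu=1$ and $d\ge2$. Moving mass $s$ to a nontrivial linear character gives
$$F=(1-s)^2/d+s^2-2(1-s)(1-d^{-2}).$$
The derivative at $s=0$ is $2(1-d^{-2}-d^{-1})\ge1/2$, so the mode is not a local maximum. ∎

### A.2 Proof of Lemma 2

We use induction, adding the claim that $s:=\|K\|_F\le1$. When $K=\sum_i\kappa_i\Pi_i$, it is Hermitian and commutes with $\rho(a)$. Hence
$$\nabla_aL_\omega=-4\phi(K)a,\qquad\nabla_KL_\omega=-2\phi'(K)\rho(a)+2\phi'(s^2)K.$$
Since $\Pi_ia$ is the $i$th mode, these give the stated updates.

We have $\eta\phi'(s^2)\le\eta\sum_t\omega_tt\le1$. So the new $\kappa_i$ are nonnegative, and
$$\|K^+\|_F\le(1-\eta\phi'(s^2))s+\eta\phi'(s)=s+\eta\sum_t\omega_t\,t\,s^{t-1}(1-s^t)\le s+(1-s)=1.$$
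Both updates are nondecreasing in $(p_i,\kappa_i)$ and have the same form for every $i$. Thus $p_1\ge p_i$ and $\kappa_1\ge\kappa_i$ persist.

Finally, $\langle a,K^ta\rangle\le\kappa_1^t$ and $\|K\|_F^2\ge d_1\kappa_1^2$. The last claim follows from the inequality $1-2x+d_1^tx^2\ge1-d_1^{-t}$ at $x=\kappa_1^t$. ∎

### A.3 Proof of Lemma 3

**Removing the gate errors.** Let $\hat a\in V_\psi$, and define
$$\bar K_\tau=\eta\sum_{s<\tau}(1-\eta)^{\tau-1-s}\rho(a_s).$$
By induction, $\|K_\tau-\bar K_\tau\|_F\le\xi/\eta$. Hence
$$\tilde a_\tau=D_\tau a_\tau+e_\tau,\qquad D_\tau=I+2\eta(\bar K_\tau-\mu R),\qquad\|e_\tau\|\le3\xi.$$
The operator $D_\tau$ commutes with $\pi$ and preserves every $V_\sigma$.

**Three ratios.** Put
$$\|v\|_\rho=\|\rho(v)\|^{1/2}=\sup_{\|f\|=1}\big(\mathbb E_u|\langle f,\pi(u)v\rangle|^2\big)^{1/2}.$$
This is a norm, and it is at most $\|v\|$. For $D\in\mathcal A$ we have $\rho(Dv)=D\rho(v)D^*$, so $\|Dv\|_\rho\le\|D\|\,\|v\|_\rho$.

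Write $a_\tau=c_\tau(\hat a+f_\tau+g_\tau)$, where $f_\tau\in V_\psi$ is orthogonal to $\hat a$ and $g_\tau\perp V_\psi$. Let $W$ be the sum of the rival components: all $V_\sigma\ne V_\psi$ if $\mu=0$, and only the linear ones among them if $\mu=1$. We follow
$$\theta_\tau=\max_{s\le\tau}\|f_s\|,\qquad X_\tau=\|\mathrm{proj}_W\,g_\tau\|_\rho,\qquad Y_\tau=\|g_\tau\|.$$
Rescaling $a_\tau$ does not change these. Initially $\theta_0=0$, $X_0\le1-\gamma$ and $Y_0\le\nu^{-1/2}$.

Let $\xi'=8\xi/\sqrt\nu$. For large $C$, we have $18N^2\xi'\le1$ and $\xi'\le\alpha\gamma/200$. We prove by induction that, for $\tau\le N$,
$$\theta_\tau\le3\tau\xi',\qquad X_\tau\le1-\gamma/2,\qquad Y_\tau\le2\nu^{-1/2}.\tag{4}$$
Assume (4) up to time $\tau$. Then $|c_s|^2\ge\nu/6$ for $s\le\tau$, so $\|e_\tau\|\le\xi'|c_\tau|$. Also $2\theta_\tau^2\le\xi'$.

**The leading component.** On $V_\psi$, the operator $\bar K_\tau$ is a nonnegative combination of the projections onto the lines through $\hat a+f_s$, for $s<\tau$. Its total weight $\kappa$ satisfies
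$$\eta\sum_{s<\tau}(1-\eta)^{\tau-1-s}|c_s|^2\le\kappa\le1.\tag{5}$$
The $s$th projection sends $\hat a+f_\tau$ to $z_s(\hat a+f_s)$, where
$$z_s=\frac{1+\langle f_s,f_\tau\rangle}{1+\|f_s\|^2},\qquad|z_s-1|\le2\theta_\tau^2\le\xi'.$$
So the coefficient of $\hat a$ in $\tilde a_\tau/c_\tau$ has modulus at least $1+2\eta\kappa-2\xi'$, and
$$\|f_{\tau+1}\|\le\frac{(1+2\eta\kappa+\xi')\theta_\tau+\xi'}{1+2\eta\kappa-2\xi'}\le\theta_\tau+3\xi'.$$

**The other components.** On $W$, (4) and (5) give $0\le\bar K_\tau\le(1-\gamma/2)\kappa$. If $\mu=1$, the remaining components have degree at least two. On them $0\le\bar K_\tau\le1/2$ and $3/4\le R\le1$, so $0\le D_\tau\le1$.

In both cases, $D_\tau$ has norm at most $1+2\eta\kappa-\eta\gamma\kappa$ off $V_\psi$. Thus, for $Z\in\{X,Y\}$,
$$Z_{\tau+1}\le\frac{(1+2\eta\kappa-\eta\gamma\kappa)Z_\tau+\xi'}{1+2\eta\kappa-2\xi'}.$$
At $\tau=0$, this is at most $(1+3\xi')Z_0+2\xi'$. For $\tau\ge1$, (5) gives $\eta\gamma\kappa\ge\alpha/6$, so it is at most $(1-\alpha/24)Z_\tau+2\xi'$. Iterating,
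$$Z_{\tau+1}\le(1+3\xi')(1-\alpha/24)^\tau Z_0+48\xi'/\alpha.$$
This closes the induction.

**Conclusion.** For large $C$, we get $\theta_\tau+Y_\tau\le\zeta/20$ whenever $N/2\le\tau\le N$. At these times, $a_\tau$ is within $\zeta/10$ of a unit multiple of $\hat a$, and so $\|\rho(a_\tau)-\hat a\hat a^*\|_F\le\zeta/5$. It follows that
$$\|K_N-\hat a\hat a^*\|_F\le\zeta/5+2(1-\eta)^{\lfloor N/2\rfloor}+\xi/\eta\le\zeta/2.$$
If $\xi=0$, then $f_\tau=0$, $c_\tau>0$ and $Y_\tau\to0$, which gives convergence. ∎

### A.4 Proof of Lemma 4

Write $a=g/\|g\|$, where $g$ is a standard complex Gaussian on the mean-zero functions. Its components $g_\sigma$ are independent Gaussian matrices. Up to a common factor, the best score in $V_\sigma$ is $Z_\sigma=\|g_\sigma\|_{\rm op}^2/d_\sigma$. This has law $\mathrm{Gamma}(m)$ for a nontrivial linear character, and $\mathrm{Gamma}(m-1)$ for the trivial one.

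**(a)** Define
$$\Lambda(x)=x-m\log(1+x/m)=x^2\int_0^1\frac{s\,ds}{m+xs}.$$
The integral shows that $\Lambda(x)/x^2$ decreases, and that $\Lambda(x)\ge x^2/(2(m+x))$ for $x>0$. For $\Gamma\sim\mathrm{Gamma}(md)$, Chernoff's bound gives
$$\Pr(|\Gamma/d-m|\ge x)\le2e^{-d\Lambda(x)}.$$
Choose $\ell\ge1$ with $4\ell e^{1-\ell}=n^{-1/2}$, so that $\ell=O(\log n)$. Choose $x_0>0$ with $\Lambda(x_0)=\ell$, and put $\epsilon=1/(4\ell)$.

First we bound the scores of degree $d=d_\sigma\ge2$. Let $A=g_\sigma g_\sigma^*/d-mI$, a Hermitian $d\times d$ matrix, so that $Z_\sigma\le m+\|A\|$. For an independent uniform unit vector $v\in\mathbb C^d$, the variable $v^*Av$ has the law of $\Gamma/d-m$.

Given $A$, fix a unit eigenvector whose eigenvalue has modulus $\|A\|$. With probability $\epsilon^{d-1}$, the squared overlap of $v$ with it is at least $1-\epsilon$. In that case $|v^*Av|\ge(1-2\epsilon)\|A\|$. Since $\Lambda((1-2\epsilon)x_0)\ge(1-2\epsilon)^2\ell\ge\ell-1$,
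$$\Pr(Z_\sigma>m+x_0)\le2\epsilon^{1-d}e^{-d(\ell-1)}=2\epsilon\,n^{-d/2}\le\frac1{2n}.$$
There are at most $n/4$ such $\sigma$. With probability at least $7/8$, all their scores are at most $m+x_0$.

Now fix a nontrivial linear character $\psi$. By Stirling's bound, the density of $Z_\psi$ at $m+x$ is
$$\frac{m^me^{-m}}{(m-1)!}\cdot\frac{e^{-\Lambda(x)}}{m+x}\ge\frac{\sqrt m}{e}\cdot\frac{e^{-\Lambda(x)}}{m+x}.$$
Substitute $s=\Lambda(x)$, so that $ds=x\,dx/(m+x)$. For $s\ge1$, the lower bound on $\Lambda$ gives $x\le2s+\sqrt{2sm}\le4s\sqrt m$. Therefore
$$\Pr(Z_\psi>m+x_0)\ge\frac1{4e}\int_\ell^\infty\frac{e^{-s}}s\,ds\ge\frac{c'}{\ell^2\sqrt n}$$
for an absolute $c'>0$. The two events are independent, and together they force a linear leader.

**(b)** A nonzero component $V_\psi$ is invariant under right translations. So each entry $g_\psi(y)$ is a complex Gaussian with the same variance, namely $\dim V_\psi\ge1$. A union bound over at most $n^2$ pairs $(\psi,y)$ gives $|g_\psi(y)|^2\ge\chi/(3n^2)$ for all of them, except with probability $\chi/3$. By Markov's inequality, $\|g\|^2\le3n/\chi$ except with probability $\chi/3$. This proves the entry bound.

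The logarithm of a $\mathrm{Gamma}(j)$ variable has density at most $j^je^{-j}/(j-1)!\le\sqrt j$. Condition on the rivals of $\psi$. Then $Z_\psi$ exceeds the best of them by a factor less than $(1-\gamma)^{-2}$ with probability at most $4\gamma\sqrt n$. Summing over $\psi$ gives at most $\chi/3$. ∎

### A.5 Proof of Theorem 1

**(a)** The first claim is Lemma 1 with $H=G$. For the second, take a single mode $a\in V_\sigma$ of degree $d\ge2$, with projection $\Pi$. Let $\kappa$ minimize
$$f(s)=\sum_t\omega_t(1-2s^t+d^ts^{2t})$$
over $s\ge0$. Since $f(s)<f(0)$ for small $s>0$, we have $\kappa>0$.

For $K$ near $\kappa\Pi$, the operator norm is attained on $V_\sigma$, where every singular value is repeated at least $d$ times. Hence $\|K\|_F^2\ge d\|K\|^2$, and $L_\omega\ge f(\|K\|)\ge f(\kappa)$ for every embedding. Equality holds at $(a,\kappa\Pi)$, so this point is a local minimum. Its loss is at least $\sum_t\omega_t(1-d^{-t})\ge1/2$.

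**(b)** The leader is almost surely unique. If it is linear, apply Lemma 3 with $\xi=0$. Otherwise, apply Lemma 2.

**(c)** The variables $Z_\sigma$ for nontrivial $\sigma$ are independent and have full support on $(0,\infty)$. So each such $\sigma$ leads with positive probability, which proves the first claim. The second is Lemma 4(a).

The dihedral group has one nontrivial linear character, whose score is standard exponential. It has $j=(n-2)/4$ representations of degree two. For each of these, $2Z_\sigma$ is at least the squared modulus of one matrix entry, which has the law of $-\log U$ with $U$ uniform on $[0,1]$. By Jensen's inequality,
$$P_{\rm lin}(G)\le\mathbb E\sqrt{\min(U_1,\dots,U_j)}\le(j+1)^{-1/2}\le2/\sqrt n.\qquad∎$$

### A.6 Proof of Lemma 5

Each codeword is within $\varepsilon$ of the corresponding $\hat c(g)$. So two codewords are linked exactly when they belong to the same coset. At time $t\le T$, the state is within $(T+1)\varepsilon<2/n$ of the codeword of $y_t$. It is at distance at least $4/n-(T+1)\varepsilon>2/n$ from the codewords of every other coset. The output is therefore $Hy_t$.

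Let $(a,K)$ be a kept coordinate. By (1) and (2), its leading score satisfies $p\ge\|\rho(a)\|_F^2\ge1-\varepsilon^8>1/2$. So its leader is linear, say $\sqrt p\,\hat a\in V_\psi$. Moreover, $\|a-\hat a\|\le\sqrt2\,\varepsilon^4$ and
$$\|K-\hat a\hat a^*\|_F\le\|K-\rho(a)\|_F+\|aa^*-\hat a\hat a^*\|_F\le3\varepsilon^4.$$
Entrywise, these bounds give
$$|a(y)-\hat a(y)|\le\sqrt{2n}\,\varepsilon^4,\qquad\big|\lambda(Hyx,x)-\hat a(yx)\overline{\hat a(y)}\big|\le3n\varepsilon^4.$$
In particular, $|\hat a(y)|\ge\varepsilon/2$ for all $y$.

Now use $|\operatorname{ph}z-\operatorname{ph}z'|\le2|z-z'|/|z|$. Every frozen entry is within $24n\varepsilon^2\le\varepsilon$ of the phase of its exact counterpart. Errors add in products of unit complex numbers, so $|h_t-\operatorname{ph}\hat a(y_t)|\le t\varepsilon$ for $t\le T$.

Extend $\hat c$ by the functions $\operatorname{ph}\hat a_j$. For $u\in H$, we have $\hat a_j(uy)=\overline{\psi_j(u)}\,\hat a_j(y)$. If $u$ lies in every kernel, the extended map agrees at $y$ and $uy$. Otherwise, some coordinate differs by $|\psi_j(u)-1|\ge2\sin(\pi/n)\ge4/n$. Distinct cosets of $H$ were already separated. ∎

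### A.7 Proof of Theorem 2

**Parameters.** Put $\chi=\delta/(4kw)$, and take $\gamma$ and $\nu$ from Lemma 4(b). Choose $C_1$ so that $\varepsilon\le\min\{\sqrt\nu/2,\ 1/(100nT)\}$. Put $\zeta=\varepsilon^8/10$, and choose $C_2$ so that $N$ is large enough for Lemma 3. The error allowed there is $\xi=(MT)^{-O(1)}$.

Suppose the stack resolves $H$. We show that, after one more layer, it resolves $H'$ except with probability $\delta/k$. The first claim then follows by induction and Lemma 5.

**SGD has the form (3).** We have
$$J=\sum_j\big(L(a_j,\lambda_j)+\mu\Omega(a_j)\big)-w+\beta^{-1}\,\mathbb E\log\mathbb E_ge^{z(g)}.$$
The gradient of the last term is $\mathbb E\sum_g\mathrm{softmax}(z)_g\,\nabla z(g)/\beta$. If the softmax were uniform, this would be the gradient of $2\,\mathrm{Re}\sum_j\overline{\mathbb Ea_j}\;\mathbb Eh_{2,j}$. Since $\mathbb Ea_j=0$, that gradient is zero in the gates and is a constant function in each embedding. Recentering removes it.

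As long as all earlier errors are at most $\xi$, each $\|K\|_F$ is at most $1+\xi/\eta\le2$. Then $|z(g)|\le4\beta wn^2$, so replacing the softmax by the uniform distribution changes the gradient by at most $\beta M^{O(1)}$. Single-sample gradients have norm $M^{O(1)}$. By Chebyshev's inequality, a given sampling error exceeds $\xi/2$ with probability at most $M^{O(1)}/(B\xi^2)$.

For large $C_3$, all $wN$ updates of the layer therefore satisfy (3) with errors at most $\xi$, except with probability $\delta/(4k)$.

**Selected characters are learned.** Say that a coordinate *selects* a linear character $\psi$ if its initial mode in $V_\psi$ outscores its rivals. Selections are independent across coordinates. Except with probability $\delta/(4k)$, Lemma 4(b) applies to all $w$ initial embeddings.

By Lemma 3, a coordinate that selects $\psi$ then ends within $\zeta$ of an exact coordinate in $V_\psi$, whose embedding has entries of modulus at least $\sqrt\nu$. Its loss is at most $10\zeta=\varepsilon^8$. Its own entries have modulus at least $\sqrt\nu-\sqrt n\,\zeta\ge\varepsilon$. So it is kept, with character $\psi$.

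The kernel of every linear character contains $H'$. By Lemma 5, any other kept coordinates do no harm, and it suffices that the selected characters generate the character group. This is automatic if $H=H'$, so assume $H\ne H'$.

**Selected characters generate.** By symmetry, all nontrivial linear characters are equally likely to be selected. The trivial character is at most as likely, because adding an independent exponential variable to its score would make all linear scores exchangeable. So, given that a coordinate selects some character, that character lies in a fixed subgroup of index $p$ with probability at most $1/p$.

In case (i), a coordinate selects some character with probability at least $c/(\sqrt n\log^2n)$, by Lemma 4(a). The character group has at most $n$ maximal subgroups. For large $C_0$, generation fails with probability at most
$$n\exp\Big(-\frac{cw}{2\sqrt n\log^2n}\Big)\le\frac\delta{4k}.$$

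In case (ii), every coordinate almost surely selects a character. There are at most $p^{r(G)}$ subgroups of prime index $p$. Since $\sum_pp^{-2}<1/2$, generation fails with probability at most
$$\sum_pp^{\,r(G)-w}\le2^{1+r(G)-w}\le\frac\delta{4k}.$$

The three failure probabilities sum to less than $\delta/k$, as required.

**All lengths.** Now take $\beta=0$, exact gradients and zero initial gates, and work on the same event. By Lemma 3, each coordinate that selects a character converges to an exact coordinate whose embedding has no zeros.

Every other coordinate has $L\ge1/2$ at all steps and is never kept. For $\mu=0$, this follows from Lemma 2. For $\mu=1$, such a coordinate has no linear mode, and the bound follows from (1) and (2).

Each layer passes the same cosets upward for all larger $N$, so the trajectories of later layers do not depend on $N$. In the limit, the errors in the proof of Lemma 5 vanish. The state then equals $\hat c(y_t)$ for every $t$. ∎

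### A.8 Proof of Proposition 1

Replace $\mathbb C^G$ by $\mathbb C^G\otimes\mathbb C^b$. Equations (1) and (2) and Lemma 2 are unchanged, except that $V_\sigma\cong\mathbb C^{d_\sigma}\otimes\mathbb C^{bd_\sigma}$ for nontrivial $\sigma$. As before, each such $\sigma$ leads with positive probability.

Almost surely, the initial scores satisfy $p_i\le\theta p_1$ for all $i\ne1$ and some $\theta<1$. By Lemma 2, the ratios $p_i/p_1$ never increase, and so $\kappa_i\le\theta\kappa_1$. Since $\sum_id_i\le n$, we have $p_1\ge1/n$, and hence $\kappa_1\ge\eta/n$ after one step. The ratios therefore decay geometrically, and $(a,K)$ converges to the normalized leader and its image under $\rho$.

The limiting embedding has the form $a(y)=W\sigma(y)^{-1}v$. Here $v$ is a uniform unit vector, and $W$ is a $b\times d_\sigma$ matrix with uniformly distributed direction. The limiting gate is
$$\lambda(x)=\mathbb E_y\,a(yx)a(y)^*=W\sigma(x)^{-1}W^*/d_\sigma.$$
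If $d_\sigma\le b$, then $W$ is almost surely injective. In that case $\lambda(x)\lambda(e)^\dagger=W\sigma(x)^{-1}W^\dagger$, which maps $a(y)$ to $a(yx)$. Almost surely, only elements of $\ker\sigma$ fix $v$. So the state $a(y_t)$ determines $y_t$ modulo $\ker\sigma$. ∎
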